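# Enclosing the efficient set of randomly perturbed multiobjective problems with a nearly optimal number of regions of δ-optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constraint-like method of Fernández and Tóth covers the efficient set of a biobjective problem with finitely many regions of δ-optimality, but does not bound how far the cover extends beyond that set. We give a method for $p\ge2$ continuous objectives on a compact subset of $\mathbb R^n$, with a stopping test which certifies that every point of the cover is within $\varepsilon$ of an efficient point. If a common random quadratic term is added to the objectives, then, with any prescribed probability less than one, the perturbed problem needs $O(\varepsilon^{-2}\log(1/\varepsilon))$ regions for $p=2$ and $O(\varepsilon^{-2(p-1)^2})$ regions for $p\ge3$. For fixed $p$ the constants are polynomial in $n$. In the worst case over bounded continuous objectives, and among all covers by sublevel sets, the first bound is optimal up to a constant, and the second up to logarithmic factors when $n\ge2p-2$. We also find the optimal exponent for smaller $n$. Finally, methods which see only the optimal solutions of constraint or reference point problems are shown to require a strictly larger exponent.

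**Keywords:** Nonlinear multiobjective optimization, Efficient set, Outer approximation, Constraint method, Smoothed analysis, Lower bounds

## 1. Introduction

A decision-maker with conflicting objectives often wants to see all the reasonable decisions, and not only their objective values. In a location problem, for instance, two distant sites may have almost the same values although only one of them is efficient. We study how many single objective problems are needed to tell such sites apart. The problem is

$$\min\ \{f_1(x),\dots,f_p(x)\}\quad\text{s.t. } x\in S, \tag{1}$$

where $p\ge2$, the set $S\subseteq[-1,1]^n$ is nonempty and compact, and $f=(f_1,\dots,f_p)$ is continuous. Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, $e_i$ is a unit vector, $|\cdot|$ is the Euclidean norm and $B(c,\rho)$ is an open ball.

*Definition 1.* A point $x\in S$ is *efficient* if no $y\in S$ has $f(y)\le f(x)$ and $f(y)\ne f(x)$. It is *$\delta$-efficient* if no $y\in S$ has $f(y)<f(x)-\delta\mathbf 1$. These points form the sets $S_E$ and $E_\delta$, respectively.

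The sets $E_\delta$ are compact and decrease to the weakly efficient set $E_0\supseteq S_E$ as $\delta\downarrow0$.

*Definition 2.* An *$\varepsilon$-enclosure* is a set which contains $S_E$ and all of whose points are within distance $\varepsilon$ of $S_E$.

Fernández and Tóth [8, Theorem 5] proved for $p=2$ that $S_E$ is covered by the regions of δ-optimality of $O(1/\delta)$ constraint problems, provided that the efficient and nondominated sets are bounded and $f_1>0$. They gave no estimate of the distance from the cover to $S_E$, and left the case $p>2$ for future work.

Later branch-and-bound methods retain all efficient points and control the error through objective values [9, 14, 18]. The enclosures of [5, 6, 7], the quality theory of [19] and the approximate Pareto sets of [4, 10, 15] also measure accuracy in the criterion space. In the decision space, Wu and Yang [20] prove asymptotic convergence of a subcollection of their boxes, and qualitative generic stability results are known [21, 22]. Smoothed analysis has been used to count efficient points of integer problems [3]. We know of no published work which determines the number of subproblems needed for an $\varepsilon$-enclosure.

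That number cannot be bounded in terms of $\varepsilon$ for all problems (Subsection 3.3). We therefore count subproblems for the perturbed objectives

$$f^\theta=f+q_\theta\mathbf 1,\qquad q_\theta(x)=a\cdot x+s|x|^2, \tag{2}$$

where $f$ is arbitrary and $\theta=(a,s)$ is uniform on $\Theta=[-1,1]^n\times[0,1]$. Perturbations of a smaller amplitude $\sigma$ are covered by considering $f/\sigma$. Throughout,

$$d=p-1,\qquad D=\min\{n,2d\},\qquad \alpha=2+(D+2)(p-2).$$

Thus $\alpha=2(p-1)^2$ when $n\ge2p-2$. Our results are as follows.

- For every problem (1), perturbed or not, our method covers $S_E$ in finitely many steps. If its stopping test is passed, the cover is an $\varepsilon$-enclosure (Theorem 1). The test is eventually passed for every $\varepsilon$ exactly when $S_E$ is stable (Theorem 2).
- For the perturbed problem it needs, with any fixed probability below one, $O(\varepsilon^{-2}\log(1/\varepsilon))$ regions if $p=2$ and $O(\varepsilon^{-\alpha})$ regions if $p\ge3$ (Theorem 3).
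- In the worst case over bounded continuous $f$, no cover by sublevel sets does better, apart from a constant if $p=2$ and logarithmic factors if $p\ge3$ (Theorem 4).
- In the same worst case, methods which use only the optimal solutions of constraint or reference point problems need $\varepsilon^{-(\alpha+D)}$ of them, up to logarithmic factors (Theorem 5). For $p=2$ and $n\ge2$, this is $\varepsilon^{-4}$ in place of $\varepsilon^{-2}$.

The last three results concern the efficient set of $f^\theta$, not that of $f$. They count subproblems, not the work of solving them.

Section 2 collects the tools and Section 3 describes the method. Section 4 bounds its number of subproblems, Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Reference point problems

For $r\in\mathbb R^p$ put

$$F_r(x)=\max_i\,(f_i(x)-r_i),\qquad m(r)=\min_{x\in S}F_r(x).$$

Minimizing $F_r$ is the constraint problem $\min\{t: f(x)\le r+t\mathbf 1,\ x\in S\}$, in which all the bounds move together [16]. Its region of δ-optimality is

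$$R(r,\delta)=\{x\in S:F_r(x)\le m(r)+\delta\}.$$

This is a *sublevel set*, that is, a set of the form $S(u)=\{x\in S:f(x)\le u\}$. It does not change when a multiple of $\mathbf 1$ is added to $r$.

We assume that a number $\beta\ge1$ is known with $|f_i-f_p|\le\beta$ on $S$ for all $i$. Then

$$r(x):=f(x)-f_p(x)\mathbf 1\ \in\ C_0:=[-\beta,\beta]^d\times\{0\}.$$

Neither $\beta$ nor $r(x)$ is affected by (2).

*Lemma 1.* (i) $R(r,\delta)\subseteq E_\delta$, and every $x\in E_\delta$ lies in $R(r(x),\delta)$.

(ii) If $|r-r'|_\infty\le\tau$, then $R(r,\delta)\subseteq R(r',\delta+2\tau)$.

(iii) $R(r,0)$ contains an efficient point.

*Proof.* The inequality $f(y)<f(x)-\delta\mathbf 1$ implies $F_r(y)<F_r(x)-\delta$, and the two are equivalent for $r=f(x)$. This gives (i). Part (ii) follows from $|F_r-F_{r'}|\le\tau$. For (iii), minimize $\sum_if_i$ over $R(r,0)$. ∎

### 2.2. Computing a region

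As in [8], we rely on a procedure which approximates a region from outside, such as the two-phase branch-and-bound method of Plastria [17]. Given $r$ and $\delta,\rho>0$, it must return a finite union of closed boxes $O(r,\delta)$ with

$$R(r,\delta)\subseteq O(r,\delta)\subseteq\{x\in\mathbb R^n:\operatorname{dist}(x,R(r,2\delta))\le\rho\}. \tag{3}$$

Each call counts as one subproblem. Our results hold for any procedure satisfying (3).

## 3. The adaptive constraint-like method

### 3.1. The method

A region of small diameter contains an efficient point, so all its points are close to $S_E$. The method refines only the other regions, and stops when they lie close to small ones.

Repeated bisection of all edges divides $C_0$ into $2^{kd}$ closed *cells of level $k$*, of side $\delta_k=2^{1-k}\beta$. The centre of a cell $C$ is $r_C$. The inputs are $\varepsilon\in(0,1]$ and $\delta\ge0$, and we put $\rho=\varepsilon/10$.

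**Adaptive constraint-like method (ACLM)**

1. Set $k\leftarrow0$, $\mathcal A\leftarrow\{C_0\}$ and $K\leftarrow\emptyset$.
2. For each $C\in\mathcal A$ compute $O_C=O(r_C,\delta_k)$. Call $C$ *narrow* if $\operatorname{diam}O_C\le6\rho$, and *wide* otherwise. Add the sets $O_C$ of the narrow cells to $K$. Let $V$ be the union of those of the wide cells.
3. If every point of $V$ is within $4\rho$ of $K$, return $K\cup V$ as *certified*.
4. If $2\delta_k\le\delta$, return $K\cup V$.
5. Replace $\mathcal A$ by the cells of level $k+1$ contained in its wide cells. Set $k\leftarrow k+1$ and go to Step 2.

The geometric tests involve only finite unions of boxes. After Step 2, the narrow cells found so far and the current wide cells cover $C_0$. We call them the *current cells*. By Lemma 1(ii), if $C$ has level $k$ and $r\in C$, then

$$R(r,0)\subseteq R(r_C,\delta_k)\subseteq O_C,\qquad R(r_C,2\delta_k)\subseteq R(r,3\delta_k). \tag{4}$$

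*Theorem 1.* For every problem (1), the following hold after each execution of Step 2.

(i) $K\cup V\supseteq E_0\supseteq S_E$.

(ii) Every point of $K$ is within $6\rho$ of $S_E$, and every point of $V$ is within $\rho$ of $E_{2\delta_k}$.

A certified output is an $\varepsilon$-enclosure. If $\delta>0$, ACLM stops after at most $2(1+8\beta/\delta)^d$ subproblems.

*Proof.* If $x\in E_0$, then $x\in R(r(x),0)$ and $r(x)$ lies in a current cell. So (4) gives (i). Part (ii) follows from (3) and Lemma 1(i),(iii). Every point of a certified output is therefore within $4\rho+6\rho=\varepsilon$ of $S_E$. Finally, a level $k\ge1$ is reached only if $2^k<8\beta/\delta$, and the levels up to $k$ contain at most $2\cdot2^{kd}$ cells. ∎

### 3.2. When the test is passed

From now on ACLM is run with $\delta=0$, so it stops only with a certificate. Consider the following property of a problem.

> $G(\gamma,\rho)$: for every $x\in E_\gamma$ there are $c\in\mathbb R^n$ and $y\in S$ with $|x-c|\le\rho$ and $R(f(y),\gamma)\subseteq B(c,2\rho)$.

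*Lemma 2.* If $G(3\delta_k,\rho)$ holds, then ACLM stops at level $k$ or earlier.

*Proof.* Suppose level $k$ is reached and $x'\in V$. Choose $x\in E_{2\delta_k}$ within $\rho$ of $x'$, and take $c,y$ from the property. Let $C$ be a current cell containing $r=r(y)$.

If $C$ has level $k$, then (3) and (4) give $O_C\subseteq B(c,3\rho)$, so $C$ is narrow. A current cell of lower level is narrow by definition. Hence $K$ contains $R(r,0)$, a nonempty subset of $B(c,2\rho)$. Thus $\operatorname{dist}(x',K)\le4\rho$. ∎

We say that (1) is *stable* if the efficient set $S_E(g)$ tends to $S_E$ in the Hausdorff distance whenever continuous objectives $g$ tend uniformly to $f$ (compare [21, 22]).

*Theorem 2.* ACLM with $\delta=0$ stops for every $\varepsilon\in(0,1]$ if and only if (1) is stable.

*Proof.* Suppose it stops for a given $\varepsilon$, and let $|g-f|_\infty\le\tau$ on $S$. For $\tau$ small, each narrow $O_C$ contains $R(r_C,2\tau)$. It therefore contains all minimizers of the corresponding problem for $g$, and hence a point of $S_E(g)$. So $S_E\subseteq K\cup V$ lies within $\varepsilon$ of $S_E(g)$. Also $S_E(g)\subseteq E_{2\tau}$, and for $\tau$ small this set lies within $\varepsilon$ of $E_0\subseteq K\cup V$. The Hausdorff distance is then at most $2\varepsilon$.

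Conversely, let (1) be stable and $c\in E_0$. For every $t>0$, the point $c$ is efficient for $f+t|\cdot-c|^2\mathbf 1$. Stability shows that $c$ is in the closure of $S_E$.

Take a continuous function $\chi$ equal to $1$ on $B(c,\rho)$ and to $0$ outside $B(c,2\rho)$. By stability, for some $t>0$ the objectives $g=f+t\chi\mathbf 1$ have an efficient point $y\in B(c,\rho)$. For $z\in S\setminus B(c,2\rho)$,

$$F_{f(y)}(z)=\max_i\,(g_i(z)-g_i(y))+t\ge t.$$

Since $m(f(y))\le0$, we get $R(f(y),t/2)\subseteq B(c,2\rho)$. Finitely many of the balls $B(c,\rho)$ cover $E_0$, and so they cover $E_\gamma$ for small $\gamma$. Thus $G(\gamma,\rho)$ holds for all small $\gamma$, and Lemma 2 applies. ∎

### 3.3. Additional remarks

*Remark 1.* Stability does not bound the number of regions. Let $S=\{-1,1\}\times[-1,1]$ and $f(x)=(x_2,-x_2)+\mu x_1\mathbf 1$, with $\mu>0$. The efficient set is the segment $x_1=-1$. A sublevel set containing two of its points at distance $4\mu$ or more also meets the segment $x_1=1$. So a $1$-enclosure needs at least $1/(2\mu)$ sublevel sets.

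*Remark 2.* A certified output of ACLM contains an $\varepsilon$-enclosure made of one sublevel set per current cell, by (4). The union of the exact regions in the modified method of [8] is also a union of equally many sublevel sets. Indeed, its bounds on $f_2$ are nonincreasing, so deleting the lower bound on $f_1$ from a region adds only points of earlier regions. Theorem 4 below therefore applies to both methods.

## 4. The number of subproblems

In this section a superscript $\theta$ refers to the objectives $f^\theta$, and $C$ denotes constants depending only on $p$.

### 4.1. Two facts about near-optimal sets

Let $\varphi$ be continuous on $S$, and put

$$M(a)=\min_{x\in S}(\varphi(x)+a\cdot x),\qquad X(a,\gamma)=\{x\in S:\varphi(x)+a\cdot x\le M(a)+\gamma\}.$$

The function $M$ is concave, and it is $1$-Lipschitz in each coordinate. For $\varphi=F_r+s|\cdot|^2$ we have $X(a,\gamma)=R^\theta(r,\gamma)$.

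The first lemma is a continuous form of the isolation and winner gap estimates of [1, 13].

*Lemma 3.* If $a$ is uniform on $[-1,1]^n$ and $\gamma,\rho>0$, then $\Pr(\operatorname{diam}X(a,\gamma)>\rho)\le9n^2\gamma/\rho^2$.

*Proof.* If the diameter exceeds $\rho$, there are $x,y\in X(a,\gamma)$ and $i$ with $x_i-y_i>\rho':=\rho/\sqrt n$. Put $h=3\gamma/\rho'$. Using $y$ at $a+he_i$ and $x$ at $a-he_i$ gives

$$2M(a)-M(a+he_i)-M(a-he_i)\ge h\rho'-2\gamma=\gamma.$$

The left side is always nonnegative. Its integral over $a_i\in[-1,1]$ telescopes and is at most $2h^2$. So, for each $i$, the displayed inequality has probability at most $h^2/\gamma=9n\gamma/\rho^2$. Sum over $i$. ∎

The second lemma uses Minty's parametrization of a monotone graph [12]. Let $\psi$ be the density of the normal distribution with mean $0$ and covariance $\frac{\rho^2}{2n}I$. Put $Q=[-2,2]^n$ and $Q'=[-1-1/n,1+1/n]^n$.

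*Lemma 4.* If $\gamma\le\rho^2/(2n^2)$, then

$$\int_{Q'}\int_Q\ \max_{x\in X(a,\gamma)}\psi(c-x)\,dc\,da\le61\cdot2^n.$$

*Proof.* Substitute $a=u+c/n$. The variable $u$ stays in a cube of volume $(2+6/n)^n\le e^32^n$.

Fix $u$, and let $a_0$ maximize $M(a)-\frac n2|a-u|^2$ over $\mathbb R^n$. Then $x_0=n(a_0-u)$ is a supergradient of $M$ at $a_0$. For $x\in X(a,\gamma)$ we have

$$M(a_0)\le M(a)+\gamma+(a_0-a)\cdot x,\qquad M(a)\le M(a_0)+(a-a_0)\cdot x_0.$$

Adding these and using $a-a_0=(c-x_0)/n$ gives $(c-x_0)\cdot(x-x_0)\le n\gamma$. Therefore $|c-x|^2\ge|c-x_0|^2-2n\gamma$, and so $\psi(c-x)\le3\psi(c-x_0)$. For this $u$, the integral over $c$ is thus at most $3$. ∎

### 4.2. The stopping level

Adding a multiple of $|\cdot-c|^2$ favours the points near $c$, a device familiar from smooth variational principles [2]. We use it to show that a nearly efficient point can remain undecided only for a thin set of parameters.

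*Proposition 1.* For $0<\rho\le1$ and $\gamma>0$, the problem with objectives $f^\theta$ satisfies $G(\gamma,\rho)$ outside an event of probability at most

$$C\beta^dn^{2p}\,\gamma\,\rho^{-(D+2)}.$$

*Proof.* Put $T=1/(8n^2)$ and $\gamma_0=2T\rho^2$. We may assume $\gamma\le T\rho^2$, since otherwise the bound exceeds one for $C\ge8$.

For $c\in Q$ and $\theta\in\mathbb R^{n+1}$, call $(c,\theta)$ *settled* if $R^\theta(f(y),\gamma)\subseteq B(c,2\rho)$ for some $y\in S$. This is an open condition. Set $\omega(c,\theta)=0$ for settled pairs, and otherwise

$$\omega(c,\theta)=\max\{\psi(c-x):x\in E^\theta_\gamma,\ |x-c|\le\rho\},$$

where an empty maximum is $0$. Also put

$$\Psi(c,\theta)=\max\{\psi(c-x):x\in E^\theta_{\gamma_0}\}.$$

Both functions are upper semicontinuous.

If $G(\gamma,\rho)$ fails at $x$, then $\omega(c,\theta)\ge\psi(c-x)$ whenever $|c-x|\le\rho$. By Markov's inequality, $\psi$ gives mass at least $1/2$ to that ball. Thus failure implies

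$$\int_Q\omega(c,\theta)\,dc\ge\tfrac12. \tag{5}$$

Fix $c$ and let $v=(-2c,1)$. Replacing $\theta$ by $\theta+tv$ adds $t|\cdot-c|^2$ to every objective, up to a constant. Suppose $\omega(c,\theta)>0$, with the maximum attained at $x$. Put $r=f(x)$ and, for $t\ge0$,

$$H_t(z)=F^\theta_r(z)-m^\theta(r)+t|z-c|^2.$$

Up to a constant, $H_t$ is $F_r^{\theta+tv}$. Moreover,

$$H_t(z)\ge t|z-c|^2\quad(z\in S),\qquad H_t(x)\le\gamma+t\rho^2.$$

This has two consequences.

- If $t\ge\gamma/\rho^2$ and $|z-c|\ge2\rho$, then $H_t(z)-\min H_t\ge3t\rho^2-\gamma>\gamma$. So $(c,\theta+tv)$ is settled. Hence, on each line parallel to $v$, the function $\omega(c,\cdot)$ is positive only within a $t$-interval of length $\gamma/\rho^2$.
- If $0\le t\le T$, then $H_t(x)-\min H_t\le\gamma_0$. By Lemma 1(i), $\omega(c,\theta)\le\Psi(c,\theta+tv)$.

For $0\le t\le T$ we have $\Theta+tv\subseteq\Theta':=Q'\times[0,2]$. The two consequences give

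$$T\int_\Theta\omega(c,\theta)\,d\theta\le\int_{\Theta'}\int_0^T\omega(c,\theta'-tv)\,dt\,d\theta'\le\frac\gamma{\rho^2}\int_{\Theta'}\Psi(c,\theta')\,d\theta'.$$

Integrating over $c$, we find that (5) has probability at most

$$\frac{16n^2\gamma}{2^n\rho^2}\int_{\Theta'}\int_Q\Psi\,dc\,d\theta'. \tag{6}$$

Cover $C_0$ by at most $(9\beta n^2/\rho^2)^d$ cubes of side $\gamma_0$. By Lemma 1, the regions $R^{\theta'}(r,2\gamma_0)$ of their centres cover $E^{\theta'}_{\gamma_0}$. Since $2\gamma_0=\rho^2/(2n^2)$, Lemma 4 applies to each centre and each $s\in[0,2]$. It bounds the double integral in (6) by $122\cdot2^n(9\beta n^2/\rho^2)^d$. This proves the claim if $D=2d$.

If $D=n<2d$, use instead $\Psi\le\psi(0)\le C\rho^{-n}$. ∎

### 4.3. The main bound

*Theorem 3.* Let $f$ be continuous on the nonempty compact set $S\subseteq[-1,1]^n$, let $\beta$ be as in Subsection 2.1, and let $0<\varepsilon\le1$ and $0<\eta<1$. With probability at least $1-\eta$, ACLM applied to $f^\theta$ with $\delta=0$ returns a certified $\varepsilon$-enclosure of the efficient set of $f^\theta$ after at most

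$$C\,\frac{n^2\beta}{\eta}\,\varepsilon^{-2}\log\frac{2n\beta}{\eta\varepsilon}\quad(p=2),\qquad\quad C\,\frac{(n^2\beta)^{d^2}}{\eta^{d}}\,\varepsilon^{-\alpha}\quad(p\ge3)$$

subproblems. The constant $C$ depends only on $p$.

*Proof.* By Proposition 1 there is an integer $k^*\ge1$ with

$$2^{k^*}\le C\beta^pn^{2p}\eta^{-1}\rho^{-(D+2)}$$

such that $G(3\delta_{k^*},\rho)$ holds with probability at least $1-\eta/2$. In that event ACLM stops by level $k^*$, by Lemma 2.

Let $W_k$ count the cells of level $k$, processed or not, for which $\operatorname{diam}R^\theta(r_C,2\delta_k)>4\rho$. By (3), this count includes every wide cell of level $k$. Hence at most $1+2^d\sum_{k<k^*}W_k$ subproblems are solved. Lemma 3 gives

$$\mathbb EW_k\le3n^2\beta\rho^{-2}2^{k(d-1)}.$$

By Markov's inequality, with probability at least $1-\eta/2$,

$$\sum_{k<k^*}W_k\le6n^2\beta\eta^{-1}\rho^{-2}\sum_{k<k^*}2^{k(d-1)}.$$

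The last sum equals $k^*$ if $d=1$, and is at most $2^{k^*(d-1)}$ if $d\ge2$. Substitute the bound on $2^{k^*}$ and use $1+p(d-1)=d^2$. ∎

The probability concerns only the number of subproblems. A certified output is always correct.

## 5. Lower bounds

Here $n$ and $p$ are fixed, $S=[-1,1]^n$, and $\varepsilon$ is small. The constants $c,C>0$ depend only on $n$ and $p$. Put

$$\lambda=2\varepsilon,\qquad L=\lfloor\log_2(1/\lambda)\rfloor+1.$$

### 5.1. A family of hard problems

We divide the nondominated set into many patches. For each patch, several sites in the decision space compete, as the two segments do in Remark 1. With enough patches, some competition is very close for most $\theta$.

**Patches.** Let $1/\ell$ be an integer. The patches are indexed by $J=\ell\mathbb Z^d\cap[0,1)^d$, which has $M=\ell^{-d}$ elements. For some $\nu\le n$, identify $\mathbb R^\nu$ with the subspace of the first $\nu$ coordinates. Each $j\in J$ will have a function $h_j(z)=\sum_{i\le\nu}h_{ji}(z_i)$ such that $7\le h_{ji}''\le9$, $|h_{ji}'(0)|\le2$ and, on $[-1,1]^\nu$,

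$$|h_j|\le C,\qquad|h_j-h_{j'}|\le2n|j-j'|_\infty. \tag{7}$$

Put $\Phi_j=h_j+q_\theta$ on $\mathbb R^\nu$. This function is separable, with second derivatives in $[7,11]$ along the axes. Its minimizer $x_j$ satisfies $|x_j|_\infty\le3/7$. We call $j$ *isolated* if $|x_j-x_{j'}|_\infty>6\lambda$ for all $j'\ne j$.

*Lemma 5.* The data can be chosen in either of the following ways. In both, $M\to\infty$ and $\ell/\lambda^2\to\infty$ as $\lambda\to0$.

(A) $\nu=D$, $M\ge c\lambda^{-D}L^{-(D+1)}$, and with probability at least $0.98$ at least half of the patches are isolated.

(B) For $p=2$: $\nu=1$, $M\ge c/\lambda$, and all patches are isolated for every $\theta$.

*Proof.* For (B), take $1/\ell=\lfloor1/(31\lambda)\rfloor$ and $h_j(t)=4t^2-2jt$. Then $x_j=(2j-a_1)/(8+2s)$, and these points are at least $\ell/5>6\lambda$ apart.

For (A) we use a random lacunary series, in the spirit of [11]. Suppose for now that $\ell\ge\lambda^2$, and let

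$$h_{ji}(t)=4t^2+\frac1{2dL}\sum_{k=0}^{L-1}4^{-k}\sum_{l=1}^d\Big(\xi_{ikl}\cos(2^kt+4^kj_l)+\xi'_{ikl}\sin(2^kt+4^kj_l)\Big).$$

The coefficients are independent and uniform on $[-1,1]$. Termwise estimates give the derivative bounds and (7).

Fix $j\ne j'$, and choose $l$ with $\tau:=|j-j'|_\infty=|j_l-j'_l|$. Choose $k$ with $4^{-k-1}<\tau\le4^{-k}$. Then $0\le k<L$.

If $|x_j-x_{j'}|_\infty\le6\lambda$, then some $y\in\lambda\mathbb Z^\nu\cap[-1,1]^\nu$ satisfies, for all $i\le\nu$,

$$|\partial_i\Phi_j(y)|\le11\lambda,\qquad|h'_{ji}(y_i)-h'_{j'i}(y_i)|\le88\lambda.$$

Fix $y$. Given the coefficients and $s$, the first group of inequalities has probability at most $(11\lambda)^\nu$ over $a$. The second group involves only the coefficients. In its $i$th inequality, the pair $(\xi_{ikl},\xi'_{ikl})$ is multiplied by a vector of norm

$$\frac{2^{-k}}{dL}\sin(4^k\tau/2)\ge\frac{c\sqrt\tau}L.$$

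So that inequality has probability at most $C\lambda L/\sqrt\tau$, independently for different $i$. There are at most $(3/\lambda)^\nu$ choices of $y$. Since $\nu\le2d$, we obtain

$$\Pr(|x_j-x_{j'}|_\infty\le6\lambda)\le C(\lambda L)^\nu\tau^{-\nu/2}\le C(\lambda L)^\nu\tau^{-d}.$$

At most $Cm^{d-1}$ indices $j'$ have $\tau=m\ell$. Summing over $m\le1/\ell$ shows that $j$ fails to be isolated with probability at most $C_1M\lambda^\nu L^{\nu+1}$, for some constant $C_1$. Take

$$1/\ell=\big\lfloor(100C_1\lambda^\nu L^{\nu+1})^{-1/d}\big\rfloor.$$

Then $\ell/\lambda^2\ge cL^{1/d}\to\infty$, and $M$ is as claimed. By Markov's inequality, at least half of the patches are isolated with probability at least $0.98$. By Fubini's theorem we can fix the coefficients so that this still holds over $\theta$ alone. ∎

**Sites.** The sites of patch $j$ form the set

$$\Gamma_j=(\zeta_j+\lambda\mathbb Z^\nu)\cap[-3/4,3/4]^\nu,$$

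where the shifts $\zeta_j$ are independent and uniform on $[0,\lambda)^\nu$.

Fix $\theta$, $j$ and $i$. The increment of $\Phi_j$ when the $i$th coordinate passes from $t$ to $t+\lambda$ has derivative in $[7\lambda,11\lambda]$ as a function of $t$. It vanishes at some $t_0\in(x_{ji}-\lambda,x_{ji})$. Write the first lattice coordinate to the right of $t_0$ as $z_{ji}=t_0+\lambda U_{ji}$. Given $\theta$, the $U_{ji}$ are independent and uniform on $(0,1)$.

The site $z_j=(z_{ji})_i$ minimizes $\Phi_j$ on $\Gamma_j$, and $|z_j-x_j|_\infty<\lambda$. Moving away from $z_j$ along coordinate $i$ has the following costs:

- one step to the right increases $\Phi_j$ by between $7\lambda^2U_{ji}$ and $11\lambda^2U_{ji}$;
- one step to the left increases it by at least $7\lambda^2(1-U_{ji})$;
- each further step costs at least $7\lambda^2$ more than the preceding one.

Put

$$m_j=\Phi_j(z_j),\qquad z_j^+=z_j+\lambda e_1,\qquad\mu_j=\Phi_j(z_j^+)-m_j\le11\lambda^2U_{j1},\qquad\kappa=\frac{\lambda^2}{100nM}.$$

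Call $\theta$ *good* if the following hold.

1. At least half of the patches are isolated.
2. For every $j$, all sites $z\ne z_j$ of $\Gamma_j$ have $\Phi_j(z)\ge m_j+\kappa$.
3. In case (A), some isolated $j$ has $U_{j1}\le10/M$. In case (B), $\sum_j1/U_{j1}\ge\frac12M\ln M$.

Condition 2 fails with probability at most $2nM\kappa/(7\lambda^2)<0.01$. In case (A), isolation does not depend on the shifts. Given condition 1, condition 3 therefore fails with probability at most $e^{-5}$. In case (B), each $\min\{1/U_{j1},M\}$ has mean $1+\ln M$ and second moment at most $2M$. By Chebyshev's inequality, condition 3 then fails with probability at most $8/\ln^2M$.

We can thus fix the shifts so that $\theta$ is good with probability at least $0.9$.

**Objectives.** Let

$$\Lambda=\Big\{w\in\kappa\mathbb Z^p:\sum_iw_i=0,\ |w|_\infty\le\ell\Big\},\qquad\Lambda^\circ=\{w\in\Lambda:|w|_\infty\le\ell/2\}.$$

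Then $|\Lambda^\circ|\ge(\ell/(2d\kappa))^d$. Put $o_j=d(2n+4)\,(j_1,\dots,j_d,-\sum_lj_l)$.

For each $j$ and $z\in\Gamma_j$, choose *regular* points $y(j,z,w)$, one for each $w\in\Lambda$, and one *spare* point $y(j,z,*)$. Choose all these points distinct. Take them at distance less than $\lambda/4$ from their site $z$, and so close to it that $q_\theta$ differs from $q_\theta(z)$ by at most $\kappa/4$ for all $\theta\in\Theta$. Define

$$f(y(j,z,w))=o_j+w+h_j(z)\mathbf 1.$$

Spare points are used only in Subsection 5.3. An *active* spare point receives the value $o_j+w+(h_j(z)-t)\mathbf 1$ for some $w\in\Lambda^\circ$ and $t\in[0,12\lambda^2]$. An inactive one receives no value at this stage.

Let the constant $B_0$ bound all coordinates of these values in absolute value, and put $B_1=B_0+4n+1$. Surround the chosen points with disjoint balls of a common radius at most $1$. On the ball of a regular or active point, interpolate linearly along the radii between its value and $B_1\mathbf 1$. Put $f=B_1\mathbf 1$ elsewhere.

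Then $f$ is continuous and $|f_i|\le B_1$. On $S$ we have $|q_\theta|\le2n$, and $q_\theta$ is $3\sqrt n$-Lipschitz. So, under $f^\theta$, every point which is neither regular nor active is strictly dominated by one which is. In the ball of a regular or active point, the centre strictly dominates all other points.

For good $\theta$, write

$$g(j,w,t)=o_j+w+(m_j+t)\mathbf 1.$$

A regular or active point has image $g(j,w,t)$ under $f^\theta$. We call $w$ its *position* and $t$ its *height*. Regular points at $z_j$, called *winners*, have $|t|\le\kappa/4$. All other regular points have $t\ge3\kappa/4$, and active points have $t\ge-13\lambda^2$. A point of height above $\kappa/4$ is strictly dominated by the winner with the same patch and position.

Different patches do not interfere: if $j\ne j'$, $w,w'\in\Lambda$ and $|t|,|t'|\le13\lambda^2$, then

$$\text{some coordinate of }g(j',w',t')-g(j,w,t)\text{ is at least }\ell. \tag{8}$$

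To see this, put $\tau=|j-j'|_\infty\ge\ell$. A vector with zero sum has a coordinate at least $1/d$ times its maximum norm. So some coordinate of $o_{j'}-o_j$ is at least $(2n+4)\tau$. By (7) and $0\le m_j-\Phi_j(x_j)\le6n\lambda^2$, we have $|m_j-m_{j'}|\le2n\tau+6n\lambda^2$. The positions and heights contribute at most $2\ell+26\lambda^2$. Since $\lambda^2=o(\ell)$, (8) follows.

Both lower bounds rest on the next lemma.

*Lemma 6.* Let $\theta$ be good, $\kappa\le\mu\le12\lambda^2$ and $u\in(-\infty,\infty]^p$. Suppose that $g(j,w,-\mu)\le u$ for some $w\in\Lambda^\circ$. Suppose also that patch $j$ has a site $z$ whose regular points all have height less than $2\mu$, and none of which satisfies $f^\theta(y)<u$. Then at most $(C\mu/\kappa)^d$ pairs $(j',w')\in J\times\Lambda$ satisfy $g(j',w',-\mu)\le u$, and all of them have $j'=j$.

*Proof.* Put $\bar\mu=\kappa\lceil3\mu/\kappa\rceil\le4\mu$. For each $i$, the vector $w^i=w+\bar\mu(pe_i-\mathbf 1)$ belongs to $\Lambda$, and

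$$f^\theta(y(j,z,w^i))<g(j,w,-\mu)+p\bar\mu e_i.$$

The left side is not strictly below $u$, so $u_i<g_i(j,w,-\mu)+p\bar\mu$. Hence any pair in the statement satisfies

$$g(j',w',-\mu)<g(j,w,-\mu)+4p\mu\mathbf 1.$$

As $4p\mu<\ell$, (8) forces $j'=j$. Since $w'-w$ has zero sum, it follows that $|w'-w|_\infty\le4pd\mu$. ∎

### 5.2. Covers by sublevel sets

*Theorem 4.* Fix $n\ge1$ and $p\ge2$. There are constants $B_1,c>0$ such that, for every small $\varepsilon$, some continuous $f:[-1,1]^n\to[-B_1,B_1]^p$ has the following property. With probability at least $0.9$, every family of sublevel sets of $f^\theta$ whose union is an $\varepsilon$-enclosure of its efficient set has at least

$$c\,\varepsilon^{-2}\log(1/\varepsilon)\quad(p=2),\qquad\quad c\,\varepsilon^{-\alpha}\big(\log(1/\varepsilon)\big)^{-(D+1)(p-2)}\quad(p\ge3)$$

members.

*Proof.* Use case (B) if $p=2$ and case (A) otherwise, with no active spare points. Let $\theta$ be good.

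No winner dominates another. For different patches this is (8). Within a patch, the difference of two distinct positions has a coordinate at least $\kappa$, whereas the heights differ by at most $\kappa/2$. Thus the efficient points are exactly the winners.

Let $j$ be isolated. The site $z_j^+$ is at distance at least $\lambda$ from every $z_{j'}$, including $z_j$. Its regular points are therefore farther than $\lambda/2=\varepsilon$ from the efficient set, and belong to no member of the family. Their heights are at most $\mu_j+\kappa/4<2\mu_j$.

Suppose a member $S(u)$ contains a winner of patch $j$ with position in $\Lambda^\circ$. Lemma 6 applies with $\mu=\mu_j$ and $z=z_j^+$. It shows that $S(u)$ contains at most $(C\mu_j/\kappa)^d$ winners, all from patch $j$. The family therefore has at least

$$c\sum_{j\text{ isolated}}(\ell/\mu_j)^d$$

members.

In case (B), this is at least $c\ell\lambda^{-2}M\ln M=c\lambda^{-2}\ln M$. In case (A), some isolated patch has $\mu_j\le110\lambda^2/M$, so the sum is at least $cM^{d-1}\lambda^{-2d}$. Apply Lemma 5 and the identity $D(d-1)+2d=\alpha$. ∎

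### 5.3. Methods which use only optimal solutions

An *exact query* chooses $r\in\mathbb R^p$ and a nonzero vector $v\ge0$, and solves

$$\min\{t:f^\theta(x)\le r+tv,\ x\in S\}.$$

The answer consists of the optimal value and all optimal points with their images, or is a report of infeasibility. The choice $v=e_i$ gives the classical constraint problems, and $v>0$ gives the weighted reference point problems. Additional constraints in the decision space are not allowed.

*Theorem 5.* Fix $n\ge1$ and $p\ge2$. There are constants $B_1,c>0$ such that the following holds for every small $\varepsilon$. Consider an adaptive, possibly randomized algorithm which knows $\theta$ and accesses the objectives only through at most

$$N=c\,\varepsilon^{-(\alpha+D)}\big(\log(1/\varepsilon)\big)^{-(D+1)d}$$

exact queries. For some continuous $f:[-1,1]^n\to[-B_1,B_1]^p$, its output fails to be an $\varepsilon$-enclosure of the efficient set of $f^\theta$ with probability at least $0.3$.

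*Proof.* Use case (A). Activate each spare point independently with probability $1/2$, taking $w$ uniform on $\Lambda^\circ$ and $t$ uniform on $[0,12\lambda^2]$. Call the resulting configuration $\sigma$.

Fix a good $\theta$ and the random choices of the algorithm. Let $\pi$ be its probability of success over $\sigma$. It suffices to prove $\pi<2/3$. Averaging then gives a configuration with failure probability at least $0.9/3$.

Let $I$ be the set of isolated patches, and put $y_j=y(j,z_j^+,*)$ for $j\in I$. An efficient point has height at most $\kappa/4$, so its site $z$, in patch $j'$ say, satisfies $\Phi_{j'}(z)\le m_{j'}+13\lambda^2$. Call such sites *low*. Three steps from $z_{j'}$ in one coordinate cost at least $21\lambda^2$. Hence each patch has at most $5^\nu$ low sites, all within $3\lambda$ of $x_{j'}$ in the maximum norm.

By isolation, $z_j^+$ is at distance at least $\lambda$ from all other low sites, and its regular points are dominated. Therefore, *if $y_j$ is inactive, it is farther than $\varepsilon$ from the efficient set.*

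Put $b=4800\lambda^2/M$. For small $\varepsilon$ we have $\kappa\le b\le\lambda^2/2$. Let $A_j$ be the event that $y_j$ is active with height in $[-b,-b/2]$. Since $\kappa\le\mu_j\le11\lambda^2$,

$$\Pr(A_j)=\frac12\cdot\frac{b/2}{12\lambda^2}=\frac{100}M.$$

Associate with a query the vector $u=r+t^*v$, where $t^*$ is its optimal value. For an infeasible query, put $u_i=r_i$ if $v_i=0$ and $u_i=\infty$ otherwise. No feasible point has image strictly below $u$. Say that the query *covers* $(j,w)\in J\times\Lambda^\circ$ if $g(j,w,-b)\le u$. By Lemma 6, applied with the sites $z_j$, each query covers at most $(Cb/\kappa)^d$ pairs.

Consider a configuration in which $y_j$ is inactive. Call $w\in\Lambda^\circ$ *free for $j$* if

- no query of the run covers $(j,w)$, and
- $w$ is farther than $13d\lambda^2$, in the maximum norm, from the positions of all active points at low sites of patch $j$.

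Now activate $y_j$ at a free position, with height in $[-b,-b/2]$. This changes no answer in the run. Indeed, the points of its ball were strictly dominated, and hence not optimal, and their new images are not below or equal to any of the vectors $u$.

Moreover, $y_j$ becomes efficient. Otherwise an efficient point would dominate it. By (8) that point belongs to patch $j$, and comparing coordinate sums shows that it has smaller height. It is thus an active point at a low site, with position within $13d\lambda^2$ of $w$, which is excluded. So an output which was correct before the activation is wrong afterwards.

In any configuration, the fractions of positions which are not free, summed over the inactive $y_j$, total at most

$$N(Cb/\ell)^d+|I|\,5^\nu(C\lambda^2/\ell)^d\le|I|/100.$$

Here we used $\lambda^2=o(\ell)$, $|I|\ge M/2$, and

$$M(\ell/b)^d=b^{-d}\ge c'\lambda^{-(D+2)d}L^{-(D+1)d},\qquad(D+2)d=\alpha+D,$$

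where $c'>0$ is a constant and the constant $c$ in $N$ is chosen small enough.

Let $\sigma^j$ be $\sigma$ with $y_j$ made inactive. Put $X_j=1$ if $A_j$ occurs, the algorithm succeeds on $\sigma^j$, and the position of $y_j$ is free for $j$ in $\sigma^j$. Put $X_j=0$ otherwise. If some $X_j=1$, the algorithm fails on $\sigma$.

The configuration $\sigma^j$ is distributed as $\sigma$ conditioned on $y_j$ being inactive, an event of probability $1/2$. Given $A_j$, the position of $y_j$ is uniform and independent of $\sigma^j$. The number of inactive $y_j$ has mean $|I|/2$ and standard deviation $\sqrt{|I|}/2$. Writing $Z=\sum_{j\in I}1_{A_j}$, we obtain for small $\varepsilon$

$$\mathbb E\sum_{j\in I}X_j\ge\frac{200}M\Big(\frac{\pi|I|}2-\frac{\sqrt{|I|}}2-\frac{|I|}{100}\Big)\ge(\pi-0.03)\,\mathbb EZ.$$

The events $A_j$ are independent and $\mathbb EZ\ge50$, so $\mathbb EZ^2\le1.02(\mathbb EZ)^2$. Suppose $\pi\ge2/3$. Since $\sum_jX_j\le Z$, the Cauchy–Schwarz inequality gives

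$$1-\pi\ge\Pr\Big(\sum_jX_j>0\Big)\ge\frac{(\pi-0.03)^2}{1.02}>\frac13,$$

a contradiction. ∎

## 6. Conclusions and future research

The constraint-like approach extends to any number of continuous objectives on a compact set, and it can certify its accuracy in the decision space for every stable problem. Under the perturbation (2), the worst-case exponent for the number of regions is exactly $\alpha$. For two objectives the logarithmic factor is determined as well. Computing regions, as proposed in [8], saves a factor $\varepsilon^{-D}$ in the number of subproblems, up to logarithms, over every method restricted to exact queries.

The hard problems of Section 5 depend on $\varepsilon$ and have no common modulus of continuity, so smaller exponents may hold for smooth objectives. That question remains open here, as do the logarithmic gap for $p\ge3$ and the total cost of an interval implementation. We have not tested the method computationally.
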